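# Estimating delay and tardiness sensitivity from queue lengths when the order of service is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson number of customers, with mean $\lambda$, choose when to arrive at a single server that opens at time zero and has no closing time. They pay $\alpha$ per unit of waiting and $\beta$ per unit of tardiness, and they follow a symmetric Nash equilibrium. Ravner and Wang showed that queue length observations yield a consistent estimator of $\alpha/\beta$ when service is exponential and first-come first-served. Queue lengths, however, do not show who is served. We determine how far their result extends when the order of service is unknown.

Let service times have finite variance, and let $\alpha/\beta$ range over a fixed compact interval in $(0,\infty)$ of length at least two. Over all work-conserving, non-preemptive disciplines that do not use the service requirements, the minimax absolute error for $\alpha/\beta$ is $1+O(\sqrt{\log\lambda/\lambda})$, whatever the number of days observed. The lower bound comes from exact equilibria whose queue length processes have the same law. The constant 1 is attained by an explicit estimator based on periodic observations with a random start. If the discipline may use the service requirements, no bound holds uniformly over service distributions and parameter ranges.

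## 1 Introduction

Counting the people in a queue is much easier than following each of them through it. A sensor at a ticket hall records how many are present. It does not record whether latecomers push ahead, or whether the staff set some customers aside until the rush is over. Regular customers know these practices and time their arrivals accordingly. An analyst who infers preferences from the counts must therefore either assume an order of service or do without one.

We consider a server that opens at time zero each day. The number of customers is Poisson with mean $\lambda$, and there is no closing time. A customer who arrives at $t$ and waits for $W$ pays $\alpha W+\beta(t+W)$. Customers know the discipline and use a symmetric Nash equilibrium, independently on different days. The analyst sees only queue lengths and wants to learn
$$r=\frac{\alpha}{\beta},\qquad\text{or equivalently}\qquad \theta=\frac{\beta}{\alpha+\beta}=\frac1{1+r}.$$

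Ravner and Wang (2021) solved this problem for exponential service in first-come first-served (FCFS) order. There the expected wait is proportional to the expected queue length, so $\theta$ can be read from the slope of the latter. They close by discussing other disciplines and service distributions, for which they expect queue lengths to be insufficient. We measure this insufficiency. In a large system whose discipline is unknown but ignores service requirements, queue lengths determine $r$ to within $\pm1$, and in the worst case no better.

### 1.1 Literature review

The arrival-time game originates with Glazer and Hassin (1983). Tardiness costs were studied by Jain, Juneja and Shimkin (2011) in a fluid model, and by Haviv (2013) and Juneja and Shimkin (2013) in the stochastic FCFS queue. Haviv and Ravner (2021) survey the area. Preferences have also been estimated from balking behaviour, by Inoue, Ravner and Mandjes (2020) and Podorojnyi and Ravner (2024). Like Ravner and Wang, these authors take the discipline as known.

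The closest work on general disciplines is Platz and Østerdal (2017). In a fluid arrival game, they prove that FCFS gives the lowest equilibrium welfare among work-conserving disciplines and last-come first-served (LCFS) the highest. Inequality (4.1) below is a quantitative counterpart of their theorem for the stochastic queue, and the idea that these two disciplines are extremal is theirs. Their subject is welfare. A lower bound for estimation requires something further, namely that different preferences generate the same data.

That reordering service only redistributes waiting is the theme of the conservation laws of Kleinrock (1965) and Coffman and Mitrani (1980). Bounding preferences without fully specifying the rules of a game follows the approach of Haile and Tamer (2003) to auctions. We know of no earlier identification bounds for the arrival-time game with an unknown discipline.

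### 1.2 Outline of the methods and contribution

For the lower bound, we build a queue that sets aside a fraction of its customers until arrivals have ended. The order in which this backlog is cleared leaves no trace in the queue length, but it changes the expected wait at each arrival time through an exact linear formula. For large $\lambda$, we can solve for an order that makes one fixed arrival distribution an equilibrium for any $r$ in an interval of length almost two. For example, customers with $\alpha=\beta$ and customers with $\alpha=2.9\beta$ can generate identically distributed data. These disciplines use the clock and randomization, and the order of the backlog depends on $r$.

For the upper bound, we use the area under the queue length curve in place of its slope. The main step shows that, in any equilibrium, the server is idle for an expected time of only $O(\sqrt\lambda)$ before the last arrival.

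Section 2 defines the model and Section 3 the estimator. Section 4 proves the matching bounds. Section 5 treats data generated by the model of Ravner and Wang, random order and processor sharing, and disciplines that use the service requirements.

## 2 Preliminaries

Service requirements are independent copies of $S>0$, with distribution $G$. We choose the time unit so that $\mathbb ES=1$, and we assume $\nu=\mathbb ES^2<\infty$. Customers choose their arrival times without knowing their requirements. The admissible times are $[0,\infty)$ in the variation *without early birds* and $\mathbb R$ in the variation *with early birds*. Unless stated otherwise, the results hold for both.

A *discipline* is a measurable, possibly randomized rule that selects a waiting customer whenever the server is free at a time $t\ge0$. It uses only the history so far, treats identities symmetrically, and does not interrupt service. It is *blind* if it does not use the requirements of customers who have not yet been served.

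When $G$ is exponential, we also allow blind work-conserving rules that interrupt or share service, such as processor sharing. Waiting time then means sojourn time minus service requirement. Our constructions do not use these additional rules.

For an arrival distribution $F$, let $\Lambda=\lambda F$ be the intensity measure of the arrivals, and write $\Lambda(t)=\Lambda((-\infty,t])$. Let $w(t)$ be the expected wait of a customer added at time $t$. Then $F$ is an *equilibrium* if, for some constant $z$,
$$w(t)\ge\theta(z-t)\ \text{ for all admissible }t,\qquad\text{with equality for $F$-almost all }t. \tag{2.1}$$
The equilibrium cost is $\beta z$. A *model* consists of a ratio $r$, a discipline and an equilibrium $F$. We call the model blind if its discipline is.

Since $w(t)\ge0$, $t+w(t)\ge0$ and $w(0)\le\lambda$, condition (2.1) gives
$$0\le z\le\lambda/\theta,\qquad \operatorname{supp}F\subseteq[-\lambda/(1-\theta),\,z]. \tag{2.2}$$
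With $\bar t=\int t\,dF$ and $\bar w=\int w\,dF$, it also gives
$$(1+r)\bar w=z-\bar t. \tag{2.3}$$

By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the expected total wait of the customers arriving in a set $I$ is $\int_Iw\,d\Lambda$. Let $Q(t)$ be the number of customers in the system. The area under $Q$ is the total sojourn time, and the busy time is the total work. Hence
$$\mathbb E\int_{\mathbb R}Q(t)\,dt=\lambda(\bar w+1),\qquad \mathbb E\int_0^\infty\mathbf 1\{Q(t)>0\}\,dt=\lambda. \tag{2.4}$$

For a fixed $F$, the process $Q$ has the same law under all blind disciplines. Indeed, given the arrival times, the requirements listed in order of service are independent with distribution $G$. If exponential service is interrupted or shared, departures still occur at rate one whenever the server is busy.

Fix a parameter range $[r_-,r_+]\subset(0,\infty)$ with $r_+-r_-\ge2$. Constants $C$, and those implicit in $O(\cdot)$, may depend on $G$, on this range, and on parameters declared fixed in a statement. They do not depend on $\lambda$, the model or the sampling scheme. We take $\lambda\ge1$ unless stated otherwise, and write $\varepsilon_\lambda=\sqrt{\log\lambda/\lambda}$.

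## 3 Estimation of $\alpha/\beta$

The estimator is based on the quantity
$$\rho=\frac{\lambda}{2\bar w}.$$
Choose a spacing $\Delta>0$. On day $l=1,\dots,n$, draw $U_l$ uniformly from $[0,\Delta)$ and inspect the queue at the times $U_l+j\Delta$, $j\in\mathbb Z$. Only finitely many of these observations are nonzero. Put
$$X_l=\Delta\sum_{j\in\mathbb Z}Q_l(U_l+j\Delta),\qquad B_l=\Delta\sum_{j\ge0}\mathbf 1\{Q_l(U_l+j\Delta)>0\}.$$
The random start makes these unbiased for the two quantities in (2.4). With $\bar X_n$ and $\bar B_n$ denoting the averages over days, define
$$\hat\rho_n=\frac{\bar B_n^2}{2(\bar X_n-\bar B_n)},\qquad \hat r_n=\Pi(\hat\rho_n-1), \tag{3.1}$$
where $\Pi$ is the projection onto $[r_-,r_+]$. If the denominator vanishes, set $\hat\rho_n=\infty$.

In a time unit where the service rate is $\mu$, multiply $\hat\rho_n$ by $\mu$. The estimator needs no other knowledge of $G$, and none of $\lambda$, the discipline or the support of $F$.

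## 4 Asymptotic analysis

We state the main results here and prove them in the subsections that follow.

**Theorem 1.** *Fix $r_0\ge0$. There is a constant $C$ such that, for every sufficiently large $\lambda$, some arrival distribution $F$ has the following property. For each*
$$r\in[r_0+C\varepsilon_\lambda,\ r_0+2-C\varepsilon_\lambda],$$
*there is a blind non-preemptive discipline under which $F$ is an equilibrium. The process $Q$ has the same law in all these models.*

**Theorem 2.** *In every blind model with $r\in[r_-,r_+]$,*
$$r-C\lambda^{-1/2}\le\rho\le r+2. \tag{4.1}$$
*For all $n\ge1$ and $\Delta>0$,*
$$\mathbb E|\hat r_n-r|\le1+C\big(\lambda^{-1/2}+\Delta/\lambda\big).$$
*For every $\Delta$, as $n\to\infty$, $\hat r_n$ converges almost surely to a limit within $1+C\lambda^{-1/2}$ of $r$.*

Define the minimax error $\mathcal R_n(\lambda)=\inf_{\hat r}\sup\mathbb E|\hat r-r|$. The supremum is over blind models with $r\in[r_-,r_+]$. The infimum is over all estimators, possibly randomized, that know $\lambda$ and $G$ and see the entire path of $Q$ on $n$ days.

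**Corollary 3.** *For all sufficiently large $\lambda$ and all $n\ge1$,*
$$1-C\varepsilon_\lambda\le\mathcal R_n(\lambda)\le1+C\lambda^{-1/2}.$$

*Proof.* For the upper bound, use Theorem 2 with $\Delta=1$. For the lower bound, let $r'<r''$ be the endpoints of the interval in Theorem 1 with $r_0=r_-$. Any estimator has the same distribution in these two models, so its two expected errors sum to at least $r''-r'$. ∎

### 4.1 Equilibria with the same queue length process

We prove a more general statement, which is used again in Section 5. Suppose each customer is marked *deferred* or *express* by a rule that depends on her own requirement and an independent coin. Put
$$p=\mathbb P(\text{deferred})\in(0,1),\qquad k=\mathbb E[S\mid\text{deferred}].$$

**Proposition 4.** *Fix a marking rule with $r_0:=1/p-k-1\ge0$. There is a constant $C$ such that, for all sufficiently large $\lambda$, every*
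$$r\in[r_0+C\varepsilon_\lambda,\ r_0+2k-C\varepsilon_\lambda]$$
*is the ratio of a non-preemptive model, and these models have the same $F$ and the same law of $Q$. They are blind if the marks depend only on the coins.*

Theorem 1 is the case of marks given by coins alone, with $k=1$ and $p=1/(r_0+2)$.

*Proof.* **The arrivals.** Let
$$\gamma=1-pk=p(1+r_0),\qquad b=\sqrt{2\nu\lambda\log\lambda},\qquad \tau=\gamma\lambda-b.$$
For large $\lambda$ we have $\tau>0$. Let $\Lambda$ have an atom $b/\gamma$ at zero and density $1/\gamma$ on $(0,\tau]$, so that its total mass is $\lambda$.

For $t\le\tau$, the express work $Y(t)$ arriving in $[0,t]$ has mean $b+t$. Define
$$E=\{Y(t)>t\text{ for all }t\in[0,\tau]\}.$$
The process $M(t)=Y(t)-b-t$ is a martingale. Since $e^{-u}-1+u\le u^2/2$ for $u\ge0$, the compound Poisson formula gives $\mathbb Ee^{-\eta M(\tau)}\le e^{\eta^2\nu\lambda/2}$ for $\eta>0$. Doob's inequality with $\eta=b/(\nu\lambda)$ yields
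$$\mathbb P(E^c)\le e^{-b^2/(2\nu\lambda)}=1/\lambda. \tag{4.2}$$

**The disciplines.** These are indexed by a number $x\in(-1,1)$ and a measurable function $h:[0,\tau]\to[-\frac12,\frac12]$ with $\int h\,dF=0$.

Express customers have priority and are served FCFS. A customer arriving before zero is treated as having arrived at zero. A customer arriving after $\tau$ is left unmarked and served last. All ties are broken at random.

If $E$ fails, deferred customers are served FCFS. If $E$ holds, one of two rules is drawn for the day:

- With probability $|x|$, deferred customers are served FCFS if $x>0$ and LCFS if $x<0$.
- With probability $1-|x|$, each deferred customer independently joins a rear group with probability $\frac12+h(t)$, where $t$ is her arrival time, and a front group otherwise. The front group is served first. The order within each group is random.

The event $E$ fails exactly when, at some time in $[0,\tau]$, the server is free and finds no express customer. Whether it holds is therefore known whenever a deferred customer is selected, without looking at any unserved requirement.

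The parameters $(x,h)$ act only on $E$. There they permute the deferred customers independently of their requirements, which are i.i.d. given the marks. Hence the law of $Q$ does not depend on $(x,h)$.

**The waiting times.** Write $w_{x,h}$ for the expected wait, and add a customer at $t\in[0,\tau]$. Her wait depends on $(x,h)$ only if she is deferred and $E$ holds. She then starts service at time $Y(\tau)$ plus the deferred work ahead of her.

The other deferred customers form a Poisson process independent of $E$, with expected total work $pk\lambda$. Under the second rule, one who arrived at $s$ precedes her with probability $\frac12+\frac12(h(t)-h(s))$. With $F^*(t)=F(t)-\frac12F(\{t\})$ and $\Gamma=p^2k\lambda\,\mathbb P(E)$, we obtain the exact identity
$$w_{x,h}(t)=w_{0,0}(t)+\Gamma\Big[x\big(F^*(t)-\tfrac12\big)+\tfrac12(1-|x|)h(t)\Big]. \tag{4.3}$$
The bracket has $F$-integral zero, so $\bar w$ does not depend on $(x,h)$.

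To estimate $w_{0,0}$, define $E$ and $Y$ from the other customers. On $E^c$ she waits at most their total work. By (4.2), this contributes at most $\lambda\mathbb P(E^c)+\sqrt{\nu\lambda}=O(b)$. On $E$, if she is express, she waits at most $Y(t)-t$, which also contributes $O(b)$. The remaining case gives, uniformly on $[0,\tau]$,
$$w_{0,0}(t)=p\big(\gamma\lambda-t+\tfrac12pk\lambda\big)+O(b).$$
We also have $\bar t=\gamma\lambda/2+O(b)$ and $F^*(t)=t/(\gamma\lambda)+O(b/\lambda)$. Therefore, uniformly in $t$ and $x$,
$$\bar w=\frac{p\lambda}2+O(b),\qquad w_{x,0}(t)=\bar w+\Big(p-\frac{p^2k}{\gamma}x\Big)(\bar t-t)+O(b). \tag{4.4}$$

**Exact indifference.** Given $r$, choose
$$x=\frac{\gamma(p-\theta)}{p^2k}.$$
As $r$ increases from $r_0$ to $r_0+2k$, this number increases from $-1$ to $\gamma/(1+pk)<1$, with derivative bounded away from zero. So for $r$ in the stated interval and large $\lambda$, we have $1-|x|\ge c\,C\varepsilon_\lambda$, where $c>0$ does not depend on $C$.

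Set
$$e(t)=\bar w+\theta(\bar t-t)-w_{x,0}(t),\qquad h(t)=\frac{2e(t)}{\Gamma(1-|x|)}.$$
Then $\int h\,dF=0$. By (4.4), $\sup|e|=O(\lambda\varepsilon_\lambda)$ with a constant independent of $C$. Since $\Gamma$ is of order $\lambda$, taking $C$ large ensures $|h|\le\frac12$. Identity (4.3) now gives
$$w_{x,h}(t)=\theta(z-t)\quad\text{for all }t\in[0,\tau],\qquad\text{where } z=\bar t+(1+r)\bar w.$$

**Deviations.** Since $1+r\le1/p+k-C\varepsilon_\lambda$, we have
$$z\le\frac{\gamma\lambda}2+\frac{p\lambda}2\Big(\frac1p+k-C\varepsilon_\lambda\Big)+O(b)=\lambda-\frac{pC}2\lambda\varepsilon_\lambda+O(b).$$
Thus $z\le\lambda$ if $C$ is large. A customer arriving at $t>\tau$ starts only after all other work is done, so $w(t)\ge(\lambda-t)^+\ge\theta(z-t)$. For $t<0$, we have $w(t)=\theta z-t\ge\theta(z-t)$. This proves (2.1). ∎

### 4.2 Bounds on equilibrium arrivals

**Lemma 5.** *Under a blind discipline, every Borel set $I\subseteq[u,\infty)$ satisfies*
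$$\int_I\big(t+w(t)-u\big)\,d\Lambda(t)\ge\tfrac12\Lambda(I)^2.$$

*Proof.* Condition on the arrival times, and let $N_I$ be the number in $I$. None of these customers receives service before $u$. By blindness, the expected time of the $j$th departure among them is at least $u+j$. Sum over $j$ and subtract the mean requirements. The left side is then at least $\mathbb E[N_I(N_I-1)/2]=\Lambda(I)^2/2$. ∎

For $y\ge0$ and $0<p<1$, define
$$H(y)=\Lambda([z-y,z]),\qquad \kappa(p)=\frac1p\int_{1-p}^1G^{-1}(u)\,du.$$
Thus $\kappa(p)$ is the mean of the largest fraction $p$ of the requirements. It is nonincreasing, while $p\kappa(p)$ increases continuously from 0 to 1. By (2.1),
$$\lambda\bar w=\theta\int_0^\infty(\lambda-H(y))\,dy. \tag{4.5}$$

**Lemma 6.** *(i) In a blind model, $H(y)\le(1+\theta)y$ and $\rho\le r+2$.*

*(ii) In any non-preemptive model,*
$$(1-\theta\kappa(\theta))H(y)\le y+\sqrt{\nu\lambda},\qquad (1-\theta\kappa(\theta))\lambda\le z+\sqrt{\nu\lambda}.$$

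*Proof.* (i) Apply Lemma 5 with $u=z-y$ and $I=[u,z]$. For $F$-almost all $t$, we have $t+w(t)-u=\theta y+(1-\theta)(t-u)$. Hence
$$\tfrac12H(y)^2\le\theta yH(y)+(1-\theta)\int_0^yH(s)\,ds.$$
The right side is at most $yH(y)$, so $a=\sup_{y>0}H(y)/y$ is at most 2. Substituting $H(s)\le as$ on the right gives $H(y)^2\le(1+\theta)ay^2$. Thus $a^2\le(1+\theta)a$, and $a\le1+\theta$. By (4.5),
$$\bar w\ge\frac{\theta\lambda}{2(1+\theta)}=\frac{\lambda}{2(r+2)}.$$

(ii) Consider a customer arriving at a time $t$ with $w(t)=\theta(z-t)$. By Markov's inequality, she starts service after $z$ with probability at most $\theta$. An event of this probability contributes at most $\theta\kappa(\theta)$ to $\mathbb ES$.

So the customers who arrive in $[z-y,z]$ and start by time $z$ have expected total work at least $(1-\theta\kappa(\theta))H(y)$. All but the last of them are served entirely within $[z-y,z]$. The largest requirement of the day has mean at most $(\mathbb E\sum_iS_i^2)^{1/2}=\sqrt{\nu\lambda}$. This proves the first bound. For the second, apply the same argument to all customers and the service interval $[0,z]$. ∎

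The next lemma rules out substantial idleness. If arrivals lagged far behind capacity, a customer could choose a time after which the system is likely to empty soon. No work-conserving discipline can keep her beyond that moment.

**Lemma 7.** *In every model with $r\in[r_-,r_+]$,*
$$\Lambda(t)\ge t-C\sqrt\lambda\qquad(0\le t\le z).$$
*Consequently $z\le\lambda+C\sqrt\lambda$, and the server's idle time $J$ in $[0,z]$ satisfies $\mathbb EJ^2\le C\lambda$.*

*Proof.* Count early birds as arriving at zero, which does not change the workload at times $t\ge0$. Let $K\ge2/\theta$ be a large constant. Until $K$ is chosen, the constants $C$ do not depend on it. Put
$$\varphi(y)=K(\lambda y)^{1/4},\qquad g(t)=\Lambda(t)-t-\varphi(z-t).$$
Suppose $g(t)\le-\varphi(2z)$ for some $t\in[0,z-K\sqrt\lambda]$. By right-continuity there is a first such time $t^*$. Let
$$d=z-t^*\ge K\sqrt\lambda,\qquad L=\theta d/2\ge1,\qquad s=(t^*-L)^+.$$
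We show that arriving at $s$ violates (2.1).

For $y\ge0$, let $Y(y)$ be the work arriving in $[(t^*-y)^+,t^*]$. Then
$$\mathbb EY(y)-\min(y,t^*)\le\varphi(d)-\varphi(d+y)\qquad(0\le y\le z). \tag{4.6}$$
For $y<t^*$, this holds because the left limit of $g$ at $t^*-y$ is at least $g(t^*)$. For $y\ge t^*$, it follows from $g(t^*)\le-\varphi(2z)$ and $d+y\le2z$.

In particular, the martingale $M(y)=Y(y)-\mathbb EY(y)$ has variance at most $\nu\min(y,\lambda)$. For $y\ge L$ we have $d+y\le3y/\theta$, so
$$\varphi(d+y)-\varphi(d)\ge y\varphi'(d+y)\ge\frac{\theta}{12}\varphi(y). \tag{4.7}$$

Define
$$Z=\sup_{L\le y\le z}\big[Y(y)-\min(y,t^*)\big].$$
By (4.6) and Doob's inequality, $\mathbb EZ^+\le2\sqrt{\nu\lambda}$. Let $S$ be the requirement of a customer added at $s$. Cover $[L,z]$ by the intervals $[y_j,2y_j]$, where $y_j=2^jL\le z$. Using (4.6), (4.7) and Doob's inequality for $S+M$ on each interval, we get
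$$\mathbb P(Z+S\ge0)\le\sum_j\frac{\nu(1+2y_j)}{(\theta\varphi(y_j)/12)^2}\le\frac C{K^2}\sum_j\sqrt{\frac{y_j}\lambda}\le\frac C{K^2}.$$
The last step uses $z\le\lambda/\theta$.

By the reflection formula for the workload, the other customers' work present at $s$, together with their work arriving in $(s,t^*]$, equals $t^*-s+Z$. If $Z+S<0$, the added customer has left by $t^*$ and waits at most $L$. In any case she waits at most $L+Z+Y'$, where $Y'$ is the work arriving after $t^*$.

The variable $Y'$ is independent of $(Z,S)$, and Lemma 6 gives $\mathbb EY'\le H(d)\le Cd$. Therefore
$$\theta d\le w(s)\le L+\mathbb EZ^++\mathbb EY'\;\mathbb P(Z+S\ge0)\le d\Big(\frac\theta2+\frac{2\sqrt\nu}K+\frac C{K^2}\Big).$$
This is a contradiction for a large enough $K$, which can be chosen uniformly over the parameter range.

Hence $\Lambda(t)\ge t-\varphi(2z)\ge t-C\sqrt\lambda$ on $[0,z-K\sqrt\lambda]$. Since $\Lambda$ is nonnegative and nondecreasing, the bound extends to $[0,z]$ with a larger constant. Taking $t=z$ bounds $z$.

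Finally, $J$ is the largest excess of $t$ over the work arriving before $t$, for $t\in[0,z]$. It is thus at most $C\sqrt\lambda$ plus the maximal deviation of the cumulative work from its mean. Doob's inequality gives $\mathbb EJ^2\le C\lambda$. ∎

### 4.3 The estimation error

*Proof of Theorem 2.* To compute with the law of $Q$, we may keep $F$ and serve the customers in FCFS order. This does not change $J$.

Let $A_1\le\dots\le A_N$ be the arrival times. The $j$th departure occurs at $S_1+\dots+S_j+J_j$, where $0\le J_j\le J$ because nobody arrives after $z$. Hence
$$0\le\int Q\,dt-\Xi\le NJ,\qquad\text{where }\ \Xi=\sum_{j=1}^N(N-j+1)S_j-\sum_{j=1}^NA_j. \tag{4.8}$$
Here $\mathbb E\Xi=\lambda^2/2+\lambda-\lambda\bar t$. Lemma 7 and the Cauchy–Schwarz inequality give $\mathbb E[NJ]\le C\lambda^{3/2}$. Taking expectations in (4.8) and using (2.4),
$$0\le\bar t+\bar w-\lambda/2\le C\sqrt\lambda. \tag{4.9}$$

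By (2.3),
$$(\rho-r)\bar w=(\lambda-z)+(\bar t+\bar w-\lambda/2). \tag{4.10}$$
The right side is at least $-C\sqrt\lambda$, by Lemma 7 and (4.9). Lemma 6(i) gives $\rho\le r+2$, that is, $\bar w\ge\lambda/(2(r+2))$. This proves (4.1), and so
$$|\Pi(\rho-1)-r|\le1+C\lambda^{-1/2}. \tag{4.11}$$
The almost sure statement follows from the strong law of large numbers.

It remains to bound the sampling error. Given $N$, the first sum in $\Xi$ has mean $N(N+1)/2$ and variance at most $\nu N^3$, so its variance is $O(\lambda^3)$. The second sum has variance $\int t^2d\Lambda=O(\lambda^3)$, by (2.2). The grid measures each sojourn time with error at most $\Delta$, so $|X_1-\int Q\,dt|\le N\Delta$. With (4.8), these facts give
$$\mathbb E|X_1-\mathbb EX_1|\le C(\lambda^{3/2}+\lambda\Delta).$$
The last departure occurs by time $\sum_jS_j+J$, so $B_1\le\sum_jS_j+J+\Delta$. Since $\mathbb EB_1=\lambda$,
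$$\mathbb E|B_1-\lambda|=2\,\mathbb E(B_1-\lambda)^+\le C(\sqrt\lambda+\Delta).$$

Averages over days obey the same bounds. Thus the pair $\big(\bar B_n/\lambda,\ (\bar X_n-\bar B_n)/\lambda^2\big)$ is within $C(\lambda^{-1/2}+\Delta/\lambda)$ of $(1,1/(2\rho))$ in $L^1$.

The function $(u,v)\mapsto\Pi(u^2/(2v)-1)$ is bounded. Because $\rho\le r_++2$, it is also uniformly Lipschitz on a ball of fixed radius around $(1,1/(2\rho))$. Hence
$$\mathbb E|\hat r_n-\Pi(\rho-1)|\le C(\lambda^{-1/2}+\Delta/\lambda). \tag{4.12}$$
Together with (4.11), this completes the proof. ∎

## 5 Extensions

### 5.1 Data generated by FCFS

Consider the main model of Ravner and Wang: exponential service, FCFS, and no early birds. Assume that not all customers arrive at zero. The equilibrium $F_e$ then has an atom at zero, its support has a right endpoint $t_b>0$, and $\mathbb P(Q(t_b)=0)=1-\theta$ (Ravner and Wang, 2021, Section 2 and Remark 2).

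Let $\mathcal I$ be the set of ratios for which $F_e$ is an equilibrium under some blind discipline. All these ratios are compatible with the same law of $Q$.

**Theorem 8.** *For every $\lambda>0$ and $r\in[r_-,r_+]$ in this setting, there is $\delta>0$ such that*
$$[r-\delta,\,r]\subseteq\mathcal I\subseteq[r-C\lambda^{-1/2},\,r].$$

So even these data fail to identify $r$ at any population size, although the ambiguity vanishes as $\lambda$ grows. The quantity estimated by Ravner and Wang is exactly the smallest $\theta$ compatible with the data under a blind discipline.

*Proof.* Let $r'\in\mathcal I$, with corresponding $\theta'$, $z'$ and expected wait $w'$. Both models have the same $\bar w$, so $w'(t)-w(t)=(\theta'-\theta)(\bar t-t)$ for $F_e$-almost all $t$. Lemma 5 with $I=\{0\}$ gives $w'(0)\ge\Lambda(\{0\})/2=w(0)$. Since $\bar t>0$, it follows that $\theta'\ge\theta$, that is, $r'\le r$.

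If $Q(t_b)=0$, the total work of the day is at most $t_b$. Chebyshev's inequality therefore gives $\lambda-t_b\le\sqrt{2\lambda/(1-\theta)}$. For $\lambda\ge1$, equation (2.3), the bound $z'\ge t_b$, and Lemmas 6 and 7 yield
$$r-r'=\frac{z-z'}{\bar w}\le\frac{z-t_b}{\bar w}\le C\lambda^{-1/2}.$$
For $\lambda<1$, the bound holds with $C=r_+$.

For the first inclusion, modify FCFS on one event. Suppose that exactly three customers arrive in $[0,t_b]$, that the first starts service at zero and is still in service at $t_b$, and that the other two arrive at times $s<\bar t<t$.

When customers are added at $s$ and $t$, the probability that they are the two waiting customers in this event is $\pi(s)=\Lambda(\{0\})e^{-\lambda-t_b}$ for $s>0$, and half of this for $s=0$. Interchange them with probability
$$\eta\,\frac{(\bar t-s)(t-\bar t)}{m\,\pi(s)},\qquad\text{where }\ m=\int(t-\bar t)^+d\Lambda=\int(\bar t-t)^+d\Lambda>0.$$
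This is at most one for all sufficiently small $\eta\ge0$.

An interchange lengthens one wait and shortens the other by a service time of mean one. By the Mecke formula, the new expected wait is $w(t)+\eta(\bar t-t)$ on all of $[0,t_b]$. For $t>t_b$ it is unchanged, and hence at least $w(t)+\eta(\bar t-t)$. So $F_e$ is an equilibrium for $\theta+\eta$. ∎

### 5.2 Random order and processor sharing

For several standard disciplines, queue lengths do suffice in a large system, and the analyst need not know which of them is in use.

**Proposition 9.** *Let $r\in[r_-,r_+]$ with $r\ge1$. Suppose the discipline is FCFS, service in random order, or, for exponential $G$, processor sharing. Then, in every equilibrium and for every $n\ge1$,*
$$\mathbb E|\Pi(\hat\rho_n)-r|\le C(\lambda^{-1/2}+\Delta/\lambda).$$

*Proof.* Under the first two disciplines, each waiting customer precedes a newcomer with probability at least $\frac12$, independently of that customer's requirement. Under processor sharing, each customer present delays the newcomer by the minimum of two unit exponentials, which has mean $\frac12$. In all three cases she waits on average for at least half the work she finds, so $w(t)\ge(\Lambda(t)-t)/2$.

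Let $t_b\le z$ be the right endpoint of the support. Choose times $t\to t_b$ at which (2.1) holds with equality and $\Lambda(t)\to\lambda$. Since $\theta\le\frac12$, we obtain
$$z-t_b\ge2\theta(z-t_b)\ge\lambda-t_b.$$
Hence $z\ge\lambda$. Now (4.1), (4.9) and (4.10) give $|\rho-r|\le C\lambda^{-1/2}$. The proof of (4.12) applies equally to $\Pi(\hat\rho_n)$. ∎

### 5.3 Disciplines that use the service requirements

If the server can recognize long jobs, the constant 1 is replaced by a quantity that depends on the tail of $G$.

**Theorem 10.** *Consider all non-preemptive disciplines. Fix $r_0\in[r_-,r_+]$ and let $\theta_0=1/(1+r_0)$.*

*(i) For all sufficiently large $\lambda$, a single law of $Q$ is compatible with every*
$$r\in[r_0+C\varepsilon_\lambda,\ r_0+2\kappa(\theta_0)-C\varepsilon_\lambda].$$

*(ii) If $G$ is continuous and two models with ratios $r_0<r_1\le r_+$ have the same law of $Q$, then*
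$$r_1-r_0\le\frac{2\kappa(\theta_0)}{1-\theta_0\kappa(\theta_0)}+C\lambda^{-1/2}.$$

*(iii) There is a two-point distribution $G$, depending on $r_+$, such that for all sufficiently large $\lambda$ a single law of $Q$ is compatible with every $r\in[r_-,r_+]$.*

*Proof.* (i) By continuity, some $p\in(0,\theta_0)$ solves $p=\theta_0(1-p\kappa(p))$. Defer the largest fraction $p$ of the requirements, randomizing at ties. Then $k=\kappa(p)\ge\kappa(\theta_0)$ and $1/p-k-1=r_0$. Apply Proposition 4.

(ii) Since $G$ is continuous, almost surely no departure coincides with an arrival. The upward jumps of $Q$ therefore determine $\Lambda$. With (2.4), this shows that the two models have the same $\bar t$ and $\bar w$. If $z_0$ and $z_1$ are their constants in (2.1), then (2.3) gives $r_1-r_0=(z_1-z_0)/\bar w$.

Lemma 7 for the second model and Lemma 6(ii) for the first give
$$z_1-z_0\le\theta_0\kappa(\theta_0)\lambda+C\sqrt\lambda.$$
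Lemma 6(ii) and (4.5) give
$$\bar w\ge\tfrac12\theta_0\big(1-\theta_0\kappa(\theta_0)\big)\lambda-C\sqrt\lambda.$$
Dividing proves the claim for large $\lambda$. For bounded $\lambda$, it follows from $r_1\le r_+$ by enlarging $C$.

(iii) Take $k=1+r_+/2$. Let $S=k$ with probability $p=1/(1+k)$, and $S=1/k$ otherwise, so that $\mathbb ES=1$. Defer the long jobs. Then $1/p-k-1=0$, and Proposition 4 covers $[C\varepsilon_\lambda,\,2k-C\varepsilon_\lambda]$. This interval contains $[r_-,r_+]$ for large $\lambda$. ∎

The limiting widths in (i) and (ii) differ by the factor $1-\theta_0\kappa(\theta_0)$, which tends to one as $r_0\to\infty$. For exponential service, $\kappa(\theta_0)=1+\log(1+r_0)$, so the worst-case ambiguity grows like $2\log r_0$. We have not determined the exact width for fixed $r_0$ and general $G$.
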